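# A Linear Program for the Cost Complexity of Learning in Bounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner must find an unknown concept in a finite class $\mathcal C$ by asking questions, each with its own known cost. Hanneke's General Identification Cost determines the best worst-case total to within a factor of $\log_2|\mathcal C|$, and this gap occurs even for thresholds. In this paper, I introduce the *Shared Identification Cost*, the value of a linear program of polynomial size. For questions whose answers are determined by the target, I prove that it gives the cost of bounded-error randomized learning to within a factor of $O(d^2)$. Here $d$ is a dimension of the questions, equal to the VC-dimension of $\mathcal C$ for membership queries. The factor does not depend on the number of concepts, the number of questions, or the costs. I give corresponding bounds for zero-error learning and for pool-based PAC Learning. For search in a tree with arbitrary costs, the same program yields a deterministic strategy, in polynomial time, whose worst-case cost is at most 64 times the optimum.

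## 1 Introduction

Anyone who pays for answers would like to know the bill in advance. The cheapest way to question a teacher is the solution of a long game, in which each question depends on the earlier answers. Must we solve this game to know its value? Or is there a simple calculation that gives the right order of magnitude?

Hanneke [1] posed this problem for arbitrary questions with arbitrary costs, and called the value of the game the *cost complexity*. He proved that it lies between a quantity $GIC(\mathcal C,c)$ and $GIC(\mathcal C,c)\log_2|\mathcal C|$. Both extremes occur at VC-dimension one. With unit-cost membership queries, singletons are at the lower end and thresholds are at the upper end, up to constants. The difficulty is that $GIC$ prices the hardest single stage of learning, and does not say how many stages are that hard. In pool-based learning, this uncertainty grows with the size of the pool.

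In this paper, I remove the dependence on $|\mathcal C|$. I assume throughout that queries are *single-valued*, meaning that the target determines the answer. I define a linear program, with value $SIC(\mathcal C,c)$, that accounts for all the stages at once. If the learner may randomize and fail with probability $1/4$, then for every finite concept space and every cost function,

$$\tfrac12\,SIC(\mathcal C,c)\;\le\;\textit{CostComplexity}(\mathcal C,c,\tfrac14)\;\le\;O(d^2)\,SIC(\mathcal C,c).$$

For yes/no questions, $d$ is the VC-dimension of the table of answers. Thus in any fixed dimension, this cost can be computed from the table to within a constant factor, in polynomial time. The factor $d^2$ cannot be replaced by $o(d)$.

Section 2 proves this result for Exact Learning. It also shows that for a randomized learner that never errs, the expected cost is determined in the same way once the cost of teaching is added. It then treats deterministic search in a tree with arbitrary costs and gives a constant-factor approximation algorithm. The best earlier polynomial-time guarantee I know of for that problem is $O(\sqrt{\log n})$ on $n$ nodes. Section 3 carries the bounds over to pool-based Active PAC Learning, where they hold for each individual pool, up to constant factors in the accuracy.

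## 2 Active Exact Learning

Let $\mathcal C$ be a finite concept space with $|\mathcal C|\ge2$, containing an unknown target $f$. A *query* is a function $q$ on $\mathcal C$, and the teacher answers it with $q(f)$. This includes membership queries, all other yes/no questions about the target, and questions with many possible answers. It excludes questions for which the teacher may choose among several correct answers, such as the positive example queries of [1].

There is a finite set $\mathcal Q$ of available queries, and a cost function $c:\mathcal Q\to(0,\infty)$. For $V\subseteq\mathcal C$, write $V_{q,a}=\{h\in V: q(h)=a\}$, and say that $q$ *splits* $V$ if it is not constant on $V$. In this section, every two concepts are split by some query. The *version space* is the set of concepts consistent with the answers so far. The letter $K$ denotes an absolute constant, not always the same one.

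**Definition 2.1.** *CostComplexity$(\mathcal C,c)$ is the least $t$ such that some deterministic algorithm identifies every target at total cost at most $t$.*

*CostComplexity$(\mathcal C,c,\delta)$ is the least $t$ such that some randomized algorithm always pays at most $t$ and, for every target, is correct with probability at least $1-\delta$.*

*ExpectedCost$(\mathcal C,c)$ is the least $t$ such that some randomized algorithm is always correct and, for every target, pays at most $t$ in expectation.*

A *teaching set* for $h$ is a set of queries whose answers distinguish $h$ from every other concept. The *teaching cost* $TC(\mathcal C,c)$ is the maximum over $h\in\mathcal C$ of the cost of a cheapest teaching set for $h$.

**Definition 2.2.** *A set $V\subseteq\mathcal C$* shatters *$\varnothing$ if $V$ is nonempty. It shatters a nonempty $A\subseteq\mathcal Q$ if there are $q\in A$ and answers $a\ne a'$ such that $V_{q,a}$ and $V_{q,a'}$ both shatter $A\setminus\{q\}$. The* query dimension *$d$ is the largest size of a set shattered by $\mathcal C$.*

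For yes/no queries this is ordinary shattering. In particular, when $\mathcal Q$ consists of the membership queries, $d$ is the VC-dimension of $\mathcal C$. Two facts follow by induction on $|A|$: if $V$ shatters $A$, then so does every superset of $V$, and $V$ shatters every subset of $A$. By the second fact, every query in $A$ splits $V$.

### 2.1 Related Work

The bounds of [1] extend results of Hegedüs [2] and of Balcázar, Castro, and Guijarro [3] to arbitrary costs. Efficient algorithms also come within a factor of $O(\log|\mathcal C|)$ of the optimum (e.g., [4, 5]). For deterministic learners and unrestricted dimension, this is best possible unless P = NP [6]. Recent work [7] shows that membership queries can match the cost of coding up to a constant exactly when the star number is finite. That condition is much stronger than finite VC-dimension, and already fails for intervals.

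Several ingredients below have earlier sources. If the constraints of my program are imposed only on pairs, and all costs are 1, it becomes the classical adversary bound [8] in the form given by Laplante and Magniez [9]. My proof of the lower bound is the usual argument for that method. Sadeh, Kaplan, and Zwick [10] round a related program for search in trees with unit costs. The upper bound uses a weighted form of Pajor's inequality for shattered sets [11]. Shattered sets guide the choice of queries in [12], and weighted counts of them serve as a potential in [13]. The main new step is a potential of this kind that covers all scales of cost and is Lipschitz in the weights.

### 2.2 Cost Complexity Bounds

**Definition 2.3.** *The* Shared Identification Cost*, denoted $SIC(\mathcal C,c)$, is the least $S$ for which there are numbers $y_f(q)\ge0$ satisfying*

$$\sum_{q\in\mathcal Q}c(q)\,y_f(q)\le S\qquad\text{for all } f\in\mathcal C,\tag{1}$$

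$$\sum_{q\text{ splits }F}\ \min_{f\in F}y_f(q)\ge1\qquad\text{for all }F\subseteq\mathcal C\text{ with }2\le|F|\le4.\tag{2}$$

With one extra variable for each minimum, this is a linear program of size polynomial in $|\mathcal C|$ and $|\mathcal Q|$. In [1], $GIC$ is described by a spy who knows the answers and suggests queries to the learner. Here the spy makes fractional suggestions $y_f$ for each target, but has less freedom to tailor them. Any small group of concepts must be split by the suggestions they have in common.

To turn these suggestions into an algorithm, I need a measure of progress. For nonempty $V\subseteq\mathcal C$ and weights $u\in[0,\infty)^{\mathcal Q}$, let

$$Z_V(u)=\sum_{A\text{ shattered by }V}\ \prod_{q\in A}u(q),$$

and let $Z_V^{k}$ be the part of this polynomial of degree $k$, so that $Z_V^0=1$. Define

$$W_V=\max\left\{\tfrac9{10}Z_V,\ Z_V^0,\ Z_V^1,\ldots,Z_V^d\right\},\qquad \Phi(V,u)=\int_0^\infty\frac{\ln W_V(tu)}{t^2}\,dt.$$

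We have $\frac9{10}Z_V\le W_V\le Z_V$ and $W_V\ge1$. The integral is finite, since $W_V(tu)$ equals 1 for small $t$ and grows at most polynomially. The potential $\Phi$ is nonnegative, is nondecreasing in both $V$ and $u$, and vanishes at $u=0$. When $d=1$, it is a constant multiple of the total weight of the queries that still split $V$.

Write $\partial_q$ for the partial derivative in coordinate $q$, and put $\sigma_q=\partial_qZ_V/Z_V$. Since subsets of shattered sets are shattered,

$$\partial_qZ_V^k\le Z_V^{k-1}\quad(k\ge1),\qquad 0\le\sigma_q\le1.\tag{3}$$

For fixed $V$ and $u$, let $A_t$ be a random shattered set, drawn with probability proportional to $\prod_{q\in A}tu(q)$, and let $D(t)=\mathbb E|A_t|$. Direct calculation gives

$$t\frac{d}{dt}\ln Z_V(tu)=D(t),\qquad tD'(t)=\operatorname{Var}|A_t|,\qquad \Pr\{q\in A_t\}=tu(q)\,\sigma_q(tu).\tag{4}$$

In particular, $D$ is nondecreasing and takes values in $[0,d]$.

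The first lemma says that adding weight cannot raise the potential by much.

**Lemma 2.1.** *For any nonempty $V\subseteq\mathcal C$ and weights $u\le u'$,*

$$\Phi(V,u')\le\Phi(V,u)+21d\,\|u'-u\|_1.$$

*Proof.* It suffices to increase one coordinate $q$. For fixed $t$, the function $W_V(tu)$ is a maximum of finitely many affine functions of $u(q)$, so its logarithm is the integral of its right derivative. By Tonelli's theorem, it is therefore enough to show for every $u$ that

$$\int_0^\infty\frac{(\partial_qP_t)(tu)}{P_t(tu)}\,\frac{dt}{t}\le21d,$$

where $P_t$ is a polynomial attaining the maximum in $W_V(tu)$, with ties broken toward the largest derivative. Let $\pi_k(t)=\Pr\{|A_t|=k\}=Z_V^k(tu)/Z_V(tu)$.

First consider the $t$ with $P_t=\frac9{10}Z_V$. Here every $\pi_k(t)\le\frac9{10}$. Two independent copies of $|A_t|$ therefore differ with probability at least $\frac1{10}$, and so $\operatorname{Var}|A_t|\ge\frac1{20}$. By (3) and (4), the integrand is at most $1/t\le20D'(t)$. These $t$ contribute at most $20d$.

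Next consider the $t$ with $P_t=Z_V^k$. If $k=0$, the integrand is zero. Otherwise let $r=Z_V^{k-1}(u)/Z_V^k(u)>0$. By (3), the integrand is at most $r/t^2$. Since $\pi_k(t)\ge\frac9{10}$, we have $r/t=\pi_{k-1}(t)/\pi_k(t)\le\frac19$. So each $k\ge1$ contributes at most $\int_{9r}^\infty r\,t^{-2}dt=\frac19$. The total is at most $20d+d/9$. □

The second lemma says that if the weighted queries have uncertain answers, then some query lowers the potential in proportion to its cost.

**Lemma 2.2.** *Let $\nu$ be a probability distribution on $V\subseteq\mathcal C$, and let $p(q)=1-\max_a\nu(V_{q,a})$. Suppose $w\in[0,\infty)^{\mathcal Q}$ satisfies $\sum_qw(q)p(q)\ge\alpha>0$, and set $u(q)=c(q)w(q)$. Then some query $q$ that splits $V$ has*

$$\mathbb E_{f\sim\nu}\,\Phi(V_{q,q(f)},u)\le\Phi(V,u)-\frac{\alpha\,c(q)}{96d}.$$

*Proof.* For $t>0$, let $Q_t=\{q: u(q)>0,\ \sigma_q(tu)>\frac12\}$. Let $b_q$ be the Lebesgue measure of $\{t>0: q\in Q_t\}$. I first show that

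$$\sum_qu(q)\,b_q\le16d.\tag{5}$$

Fix $t$, and put $\mu(t)=\sum_{q\in Q_t}tu(q)$ and $\lambda=e^{-4}$. By (4), $\mathbb E|A_t\cap Q_t|\ge\mu(t)/2$. Let $v$ equal $tu$ on $Q_t$ and $\lambda tu$ elsewhere. Jensen's inequality gives

$$\ln\frac{Z_V(v)}{Z_V(tu)}=\ln\mathbb E\,\lambda^{|A_t\setminus Q_t|}\ge-4D(t)+2\mu(t).$$

By (3), every partial derivative of $\ln Z_V$ is at most 1. Together with (4), this gives

$$\ln\frac{Z_V(v)}{Z_V(tu)}\le\mu(t)+\ln\frac{Z_V(\lambda tu)}{Z_V(tu)}=\mu(t)-\int_{\lambda t}^tD(s)\frac{ds}s\le\mu(t)-4D(\lambda t).$$

Hence $\mu(t)\le4(D(t)-D(\lambda t))$, and

$$\sum_qu(q)b_q=\int_0^\infty\mu(t)\frac{dt}t\le4\int_0^\infty\!\!\int_{\lambda t}^tD'(s)\,ds\,\frac{dt}t=16\int_0^\infty D'(s)\,ds\le16d.$$

This proves (5).

Now fix a query with $w(q)p(q)>0$. It splits $V$, so $\sigma_q(0)=1$ and $b_q>0$. Also $b_q<\infty$ by (5). Let $a\ne a'$ be two answers that occur in $V$. A set shattered by either $V_{q,a}$ or $V_{q,a'}$ is shattered by $V$. A set $A$ shattered by both does not contain $q$, and $V$ shatters $A\cup\{q\}$. Therefore

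$$Z_{V_{q,a}}+Z_{V_{q,a'}}\le Z_V+\partial_qZ_V=(1+\sigma_q)Z_V.$$

If $q\notin Q_t$, it follows that all but at most one of the answers $a$ satisfy

$$W_{V_{q,a}}(tu)\le Z_{V_{q,a}}(tu)\le\tfrac34Z_V(tu)\le\tfrac56W_V(tu).$$

These answers have total probability at least $p(q)$, and no answer increases $W$. So the expected decrease in $\Phi$ is at least

$$p(q)\ln\tfrac65\int_{\{t:\,q\notin Q_t\}}\frac{dt}{t^2}\;\ge\;\frac{p(q)}6\int_{b_q}^\infty\frac{dt}{t^2}\;=\;\frac{p(q)}{6b_q}.$$

The inequality holds because $t^{-2}$ is decreasing and the omitted set has measure $b_q$.

Among the queries with $w(q)p(q)>0$, choose one that maximizes $p(q)/(c(q)b_q)$, and call the maximum $r$. By (5),

$$\alpha\le\sum_qw(q)p(q)\le r\sum_qu(q)b_q\le16dr.$$

The chosen query thus has expected decrease at least $rc(q)/6\ge\alpha c(q)/(96d)$. □

I now combine these lemmas against a random target. Fix a prior $\nu$ on $\mathcal C$ with full support, and nonnegative numbers $y_f(q)$ satisfying (1). For nonempty $V\subseteq\mathcal C$, let $\nu_V$ be $\nu$ conditioned on $V$, and define

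$$p_V(q)=1-\max_a\nu_V(V_{q,a}),\qquad z_V(q)=\Big(\mathbb E_{f\sim\nu_V}\sqrt{y_f(q)}\Big)^2.$$

Call $V$ *$\alpha$-active* if $\sum_qp_V(q)z_V(q)\ge\alpha$.

**Lemma 2.3.** *For any $\alpha>0$, there is a deterministic rule that selects a query splitting the version space whenever the version space is $\alpha$-active, with the following property. Suppose a deterministic, terminating algorithm follows the rule at such times, and otherwise halts or makes queries of its own choice. Then for $f\sim\nu$, the expected total cost of the queries selected by the rule is at most $10^4d^2S/\alpha$.*

*Proof.* Let $V_0=\mathcal C,V_1,\ldots,V_N$ be the successive version spaces. Put

$$w_n(q)=\max_{j\le n}z_{V_j}(q),\qquad u_n(q)=c(q)w_n(q),\qquad u_{-1}=0.$$

If $V_n$ is $\alpha$-active, then Lemma 2.2 applies to $\nu_{V_n}$ and $w_n$. The rule selects the query that lemma provides.

Let $\Delta_n=\Phi(V_n,u_n)-\Phi(V_{n+1},u_n)$, which is always nonnegative. Given the first $n$ answers, the target has distribution $\nu_{V_n}$. So the expected cost of the rule's queries is at most $(96d/\alpha)\,\mathbb E\sum_{n<N}\Delta_n$. Since $\Phi\ge0$ and $\Phi(V_0,u_{-1})=0$, Lemma 2.1 gives

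$$\sum_{n<N}\Delta_n\le\sum_{n<N}\big(\Phi(V_n,u_n)-\Phi(V_n,u_{n-1})\big)\le21d\sum_qc(q)w_N(q).$$

For each $q$, the quantity $\sqrt{z_{V_n}(q)}$ is the conditional expectation of $\sqrt{y_f(q)}$ given the first $n$ answers, and so forms a martingale. Doob's $L^2$ maximal inequality gives $\mathbb E\,w_N(q)\le4\,\mathbb E\,y_f(q)$. By (1), the expected cost is at most $96\cdot21\cdot4\,d^2S/\alpha\le10^4d^2S/\alpha$. □

The constraints (2) keep the version space active until little uncertainty remains.

**Lemma 2.4.** *Let $f_1,f_2,f_3$ be independent draws from $\nu_V$. If $F=\{f_1,f_2,f_3\}$ satisfies the inequality in (2) with probability at least $\eta$, then $V$ is $(\eta/3)$-active.*

*Proof.* Fix $q$ and a most probable answer $a$. If $q$ splits $F$, then some $f_i$ has $q(f_i)\ne a$. Also, $\min_{f\in F}y_f(q)$ is at most the geometric mean of the values for the other two draws. By independence,

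$$\mathbb E\Big[\mathbb 1\{q\text{ splits }F\}\min_{f\in F}y_f(q)\Big]\le3\,p_V(q)\,z_V(q).$$

Summed over $q$, the left side is at least $\eta$. □

I can now state the main result.

**Theorem 2.1.** *Let $\mathcal C$ be a finite concept space with single-valued queries of query dimension $d$. For any cost function $c$ and any $\delta\in(0,\frac12)$,*

$$(1-2\delta)\,SIC(\mathcal C,c)\le\textit{CostComplexity}(\mathcal C,c,\delta)\le Kd^2\,SIC(\mathcal C,c)\ln\tfrac1\delta,$$

*and*

$$\max\{SIC(\mathcal C,c),\,TC(\mathcal C,c)\}\le\textit{ExpectedCost}(\mathcal C,c)\le Kd^2\,SIC(\mathcal C,c)+2\,TC(\mathcal C,c).$$

*Proof.* For the lower bounds, take an algorithm with error probability at most $\delta$, allowing $\delta=0$, and with expected cost at most $t$ on every target. Let $y_f(q)$ be the probability that it asks $q$ when the target is $f$.

Given $F$ as in (2), run the algorithm on all members of $F$ with the same random bits. With probability at least $1-2\delta$, it is correct on two fixed distinct members, so the runs diverge. They first diverge at a query that splits $F$ and is asked in every one of these runs. Hence

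$$\sum_{q\text{ splits }F}\min_{f\in F}y_f(q)\ge1-2\delta.$$

Thus $y/(1-2\delta)$ is feasible, and $(1-2\delta)SIC(\mathcal C,c)\le t$. An algorithm that is always correct must also ask a teaching set for the target in every run, which gives the bound by $TC$.

For the upper bounds, let $y$ be optimal, with $S=SIC(\mathcal C,c)$, and fix a prior $\nu$ with full support. Apply Lemma 2.3 with $\alpha=\frac1{24}$, and let $t_0=24\cdot10^4d^2S$. If $V$ is not $\alpha$-active, then by Lemma 2.4 two independent draws from $\nu_V$ differ with probability less than $\frac18$. In that case some $h\in V$ has $\nu_V(h)>\frac78$.

To learn with bounded error, follow the rule until the version space is not active, and output this $h$. If the next query would take the total cost above $8t_0$, stop instead and output anything. By Markov's inequality, the error probability under $\nu$ is at most $\frac18+\frac18$.

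There are only finitely many decision trees without repeated queries, and priors of full support are dense among all priors. So the minimax theorem gives a randomized algorithm that always pays at most $8t_0$ and errs with probability at most $\frac14$ on every target. Run it $\lceil8\ln\frac1\delta\rceil$ times independently and return the most frequent output. By Hoeffding's inequality, more than half the runs are correct with probability at least $1-\delta$.

To learn with no error, follow the rule whenever the version space is active. Whenever it is not, ask a cheapest teaching set for the concept $h$ above. If the target is $h$, this confirms it and we stop. Otherwise $h$ is eliminated and we continue. Each such test ends the algorithm with conditional probability more than $\frac78$, so the expected number of tests is less than 2. The expected cost under $\nu$ is therefore at most $t_0+2TC(\mathcal C,c)$. The minimax theorem, applied to the decision trees that are always correct, completes the proof. □

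### 2.3 An Example: Searching a Tree

Suppose the concepts are some of the nodes of a tree, and the queries are also some of its nodes. The query at a node $q$ reveals either that the target is $q$, or which component of the tree minus $q$ contains the target. A query asking which side of an edge contains the target is obtained by subdividing that edge. So this model includes both the node and the edge versions of binary search in a weighted tree.

Minimizing the deterministic worst-case cost is NP-hard [14, 15]. Dereniowski, Kosowski, Uznański, and Zou [16] gave a quasi-polynomial approximation scheme and a polynomial-time $O(\sqrt{\log n})$-approximation. A constant factor is known for monotone costs [17]. To my knowledge, a constant factor in polynomial time for arbitrary costs has been open.

**Theorem 2.2.** *For search in any tree, with any cost function $c$,*

$$SIC(\mathcal C,c)\le\textit{CostComplexity}(\mathcal C,c)\le64\,SIC(\mathcal C,c).$$

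*For rational costs, a deterministic strategy achieving the upper bound can be computed in polynomial time.*

*Proof.* The lower bound follows from Theorem 2.1. For the upper bound, let $y$ be optimal, with $S=SIC(\mathcal C,c)$. At nodes that are not queries, take $y_f$ and $c$ to be zero. Write $[u,v]$ for the path from $u$ to $v$, including its ends. For a vector $x$ indexed by nodes, write $x(R)=\sum_{u\in R}x(u)$, and call $\sum_uc(u)x(u)$ its cost.

Let $H$ be the subtree of nodes consistent with the answers so far. The algorithm stops when $H$ contains only one concept. It works in phases, and $H_0$ denotes the value of $H$ at the start of the current phase. For a concept $f\in H_0$, a node $u\in H_0$, and $B>0$, define

$$m_f(u)=\sum_{u'\in H_0:\ u\in[f,u']}c(u')\,y_f(u'),\qquad G_f(B)=\{f\}\cup\{u\in H_0:m_f(u)\ge B\}.$$

If the target is $f$ and we query $u\ne f$, then all the nodes counted in $m_f(u)$ are excluded from $H$. Since $m_f$ does not increase as we move away from $f$, the set $G_f(B)$ is a subtree.

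For a pair $P=\{f,g\}$ of concepts in $H_0$, let $x^P$ be the vector $\min\{y_f,y_g\}$ restricted to $H_0$. I claim that

$$G_f(B)\cap G_g(B)=\varnothing\quad\Longrightarrow\quad x^P\text{ has cost less than }2B.\tag{6}$$

To see this, let $a$ be the last node of $G_f(B)$ on the path from $f$ to $g$, and let $b$ be the next node. Then $m_f(b)<B$ and $m_g(a)<B$. These two sums range over the two sides of the edge $ab$, so together they bound the cost of $x^P$.

A phase consists of rounds, each with a *level* $B$. I maintain the invariant that the subtrees $G_f(B)$, for concepts $f\in H$, intersect pairwise. The first level of each phase is $\frac12\min_{q\in\mathcal Q}c(q)$. The invariant holds there by (6), because (2) forces each $x^P$ to cost at least $\min_{q\in\mathcal Q}c(q)$.

Consider a round at level $B$. Pairwise intersecting subtrees of a tree have a common node. Each $G_f(B)$ with $f\in H$ also meets $H$, so some $v\in H$ lies in all of them. Let $\mathcal P$ be the set of pairs $\{f,g\}$ of concepts in $H$ with $G_f(2B)\cap G_g(2B)=\varnothing$. For such a pair $P$, let $L(P)=[v,f]\cup[v,g]$.

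I now construct a set $R$ of queries, of cost at most $16B$, that meets $L(P)$ for every $P\in\mathcal P$. If $\mathcal P$ is empty, take $R=\varnothing$. Otherwise, let $P,P'\in\mathcal P$, possibly equal. Every query that splits $P\cup P'$ lies in $L(P)\cup L(P')$, so (2) gives

$$x^{P}(L(P'))+x^{P'}(L(P))\ge1.$$

Thus if $P$ and $P'$ are drawn independently from any one distribution on $\mathcal P$, the mean of $x^P(L(P'))$ is at least $\frac12$. By the minimax theorem, some convex combination $x$ of the vectors $x^P$ has $x(L(P'))\ge\frac12$ for every $P'\in\mathcal P$. By (6), its cost is less than $4B$. Each pair in $\mathcal P$ has a member $f$ with $x([v,f])\ge\frac14$.

For $\theta\in(0,\frac14]$, let

$$R_\theta=\{u\in H_0:\ x([v,u])-x(u)<\theta\le x([v,u])\}.$$

This set meets $[v,f]$ whenever $x([v,f])\ge\frac14$. For uniformly random $\theta$, it contains each $u$ with probability at most $4x(u)$. So we may take $R$ to be the cheapest of the sets $R_\theta$.

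The algorithm asks all the queries in $R$. The answers reveal whether $R$ meets $[v,f]$, where $f$ is now the target.

- If $R$ does not meet $[v,f]$, then every concept $g$ whose path $[v,g]$ meets $R$ is eliminated. So no pair in $\mathcal P$ survives, and the invariant holds at level $2B$. The next round uses that level.
- If $R$ meets $[v,f]$ at a node $u$, the phase ends. Since $v\in G_f(B)$, we have $u\in G_f(B)$. So either $u=f$ and the target is found, or $m_f(u)\ge B$.

It remains to add up the costs. At the start of any round, $H$ contains a concept $g\ne v$, so $B\le m_g(v)\le S$. In particular, every phase ends. A phase whose last round has level $B$ costs at most $16(B+B/2+\cdots)\le32B$, so the final phase costs at most $32S$. Every earlier phase removes from $H$ a set of nodes on which $c\,y_f$ sums to at least its last level. These sets are disjoint, so by (1) the earlier phases cost at most $32S$ in total.

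The number of phases is at most the number of nodes, and each phase has $O(1+\log(S/\min_{q\in\mathcal Q}c(q)))$ rounds. Each round solves one linear program of polynomial size and compares linearly many sets $R_\theta$. Running the algorithm on every target produces the whole strategy in polynomial time. □

### 2.4 Two More Examples: Parities and Lines

The upper bound in Theorem 2.1 must depend on $d$. Let $\mathcal C$ be the $2^d$ parity functions on $\{0,1\}^d$, with membership queries of cost 1. Any two parities differ on half the points, so the constant $y_f(q)=2^{1-d}$ is feasible and $SIC(\mathcal C,c)\le2$. However, a decision tree of depth $t$ has at most $2^t$ outputs, so $\textit{CostComplexity}(\mathcal C,c,\delta)>d-1$ for every $\delta<\frac12$.

The teaching cost cannot be dropped from the zero-error bound, even when $d=2$. The following example uses an idea of Alon [18]. For $k\ge2$, let $\mathcal X=\{1,\ldots,k\}^n$. Let $\mathcal C$ consist of the empty set and all combinatorial lines in $\mathcal X$, again with membership queries of cost 1. Each line has $k$ points, and two lines share at most one. So $d\le2$, any two concepts differ on at least $k$ points, and $SIC(\mathcal C,c)\le|\mathcal X|/k$.

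The density Hales–Jewett theorem [19] states that, for $n$ large in terms of $k$, every subset of $\mathcal X$ of density at least $\frac12$ contains a line. A teaching set for the empty concept must meet every line, so $TC(\mathcal C,c)\ge|\mathcal X|/2$. Since $k$ is arbitrary, this also shows that Theorem 2.2 does not extend to dimension two with any constant in place of 64.

## 3 Pool-Based Active PAC Learning

Now let $\mathcal C$ be a possibly infinite space of concepts $h:\mathcal X\to\{0,1\}$, satisfying the usual measurability conditions [20]. The learner receives a pool $\mathcal U\in\mathcal X^m$ drawn independently from an unknown distribution $\mathcal D$. As in [1], a *sample-based cost function* assigns each query a cost $c_{\mathcal U}(q)$. This cost is finite only if the query concerns the target's labels on $\mathcal U$, and it does not increase when examples are added to $\mathcal U$. I assume that all queries of finite cost are single-valued.

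Let $\mathcal C[\mathcal U]$ contain one concept for each labeling of $\mathcal U$ realized by $\mathcal C$. The queries of finite cost induce finitely many partitions of $\mathcal C[\mathcal U]$. I keep a cheapest query for each partition; if the infimum is not attained, the results follow by taking limits. The *query dimension on $\mathcal U$* is that of these queries on $\mathcal C[\mathcal U]$. For membership queries, it is at most the VC-dimension of $\mathcal C$. Let $\rho_{\mathcal U}(g,h)$ be the fraction of the pool on which $g$ and $h$ disagree.

**Definition 3.1.** *PoolCost$(\mathcal C,c,\mathcal U,\epsilon,\delta)$ is the infimum of the $t$ for which some randomized algorithm always pays at most $t$ under $c_{\mathcal U}$ and, for every target $f$, outputs an $h$ with $\rho_{\mathcal U}(h,f)\le\epsilon$ with probability at least $1-\delta$.*

*CostComplexity$(\mathcal C,c,\epsilon,\delta)$ is the infimum of the $t$ for which some randomized algorithm, given a pool of some fixed size, always pays at most $t$ and, for every $\mathcal D$ and $f\in\mathcal C$, outputs an $h\in\mathcal C$ with $\Pr_{X\sim\mathcal D}\{h(X)\ne f(X)\}\le\epsilon$ with probability at least $1-\delta$.*

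### 3.1 Related Work

The bounds of [1] for this setting inherit a factor of $\log_2|\mathcal C[\mathcal U]|$, which can be of order $d\log(m/d)$. For unit-cost membership queries, the splitting index [21] and the extended teaching dimension [22] give bounds that adapt to the distribution, and the star number [23] describes the worst case over distributions. Each of these leaves a gap that can grow with $\log(1/\epsilon)$, even for fixed $d$. The multiplicative gap below is independent of $\epsilon$ and of the pool.

### 3.2 Cost Complexity Bounds

**Definition 3.2.** *Define $SIC(\mathcal C,c,\mathcal U,\epsilon)$ as in Definition 2.3, for the concept space $\mathcal C[\mathcal U]$ and costs $c_{\mathcal U}$, but impose (2) only on sets $F$ that contain two concepts $g,h$ with $\rho_{\mathcal U}(g,h)>\epsilon$. The value is $\infty$ if the program is infeasible.*

**Theorem 3.1.** *Let $c$ be a sample-based cost function with single-valued queries, and let $\mathcal U$ be any pool on which the query dimension is at most $d$, where $d\ge1$. For any $\epsilon\ge0$ and $\delta\in(0,\frac12)$,*

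$$(1-2\delta)\,SIC(\mathcal C,c,\mathcal U,2\epsilon)\le\textit{PoolCost}(\mathcal C,c,\mathcal U,\epsilon,\delta)\le Kd^2\,SIC(\mathcal C,c,\mathcal U,\tfrac\epsilon2)\ln\tfrac1\delta.$$

*Proof.* If $\rho_{\mathcal U}(g,h)>2\epsilon$, then no output is acceptable for both $g$ and $h$. So for any $F$ containing such a pair, runs on the members of $F$ with the same random bits diverge with probability at least $1-2\delta$. As in Theorem 2.1, the query probabilities divided by $1-2\delta$ are then feasible. This proves the lower bound.

For the upper bound, we may assume that $S=SIC(\mathcal C,c,\mathcal U,\frac\epsilon2)$ is finite. Fix an optimal $y$ and a prior with full support on $\mathcal C[\mathcal U]$. Lemmas 2.1–2.4 do not require every pair of concepts to be split, so they apply here. Follow the rule of Lemma 2.3, with $\alpha=\frac1{24}$, until the version space $V$ is not active. By Lemma 2.4, two independent draws from $\nu_V$ are then more than $\epsilon/2$ apart with probability less than $\frac18$. So some $h\in V$ is within $\epsilon/2$ of the target with conditional probability more than $\frac78$, and we output it.

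Markov's inequality and the minimax theorem now apply as before. They give a randomized algorithm that always pays at most $Kd^2S$ and, for every target, comes within $\epsilon/2$ with probability at least $\frac34$. Run it $\lceil8\ln\frac1\delta\rceil$ times. Return a concept that is within $\epsilon/2$ of more than half of the outputs, if there is one. With probability at least $1-\delta$, the target itself has this property. In that case the returned concept and the target are both within $\epsilon/2$ of a common output, and hence within $\epsilon$ of each other. □

**Corollary 3.1.** *Let $c$ be a sample-based cost function with single-valued queries. Suppose $d\ge1$ bounds both the VC-dimension of $\mathcal C$ and the query dimension on every pool. For $\epsilon\in(0,1)$, $\delta\in(0,\frac12)$, and any integer $m\ge\frac K\epsilon\left(d\ln\frac2\epsilon+\ln\frac2\delta\right)$,*

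$$(1-2\delta)\sup_{\mathcal U\in\mathcal X^m}SIC(\mathcal C,c,\mathcal U,2\epsilon)\le\textit{CostComplexity}(\mathcal C,c,\epsilon,\delta)\le Kd^2\ln\tfrac1\delta\,\sup_{\mathcal U\in\mathcal X^m}SIC(\mathcal C,c,\mathcal U,\tfrac\epsilon4).$$

*Proof.* For the lower bound, fix $\mathcal U$ and run a PAC learner on a pool $\mathcal U'$ drawn from the empirical distribution of $\mathcal U$. Every example in $\mathcal U'$ belongs to $\mathcal U$, so $c_{\mathcal U}\le c_{\mathcal U'}$. The learner's cost bound is therefore at least $\textit{PoolCost}(\mathcal C,c,\mathcal U,\epsilon,\delta)$, and Theorem 3.1 applies.

For the upper bound, I use the standard relative deviation bound [20]. For $m$ of the stated size, with probability at least $1-\delta/2$, every $h\in\mathcal C$ with $\rho_{\mathcal U}(h,f)\le\epsilon/2$ has error at most $\epsilon$ under $\mathcal D$. Now apply Theorem 3.1 to the pool, with parameters $\epsilon/2$ and $\delta/2$. □

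## 4 Discussion and Open Problems

Lemma 2.3 accepts weights from sources other than the linear program. As an illustration, suppose a quantum algorithm identifies every concept in a finite class of VC-dimension $d$ with $T$ membership queries and error probability at most $\frac13$. By the minimax form of the quantum adversary bound [9, 24], there are $y_f(q)\ge0$ with $\sum_qy_f(q)\le S=O(T)$ and

$$\sum_{q:\,q(f)\ne q(g)}\sqrt{y_f(q)\,y_g(q)}\ge1\qquad\text{for all }f\ne g.$$

For independent $f,g\sim\nu_V$, two applications of the Cauchy–Schwarz inequality give

$$\Pr\{f\ne g\}\le2\sum_q\sqrt{z_V(q)}\,\sqrt{p_V(q)\,\mathbb E\,y_f(q)}\le2\Big(S\sum_qp_V(q)z_V(q)\Big)^{1/2}.$$

So $V$ is $\frac1{256S}$-active whenever $\Pr\{f\ne g\}\ge\frac18$. The proof of Theorem 2.1 then gives a classical learner with error probability at most $\frac14$ that uses $O(d^2T^2)$ queries. In fixed dimension, the quantum advantage is therefore at most quadratic. This may be compared with the general bound $O(T^3\log|\mathcal X|)$ of Servedio and Gortler [25].

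Several questions remain open. The worst-case ratio between the bounded-error cost and $SIC$ is at least of order $d$ and at most of order $d^2$, and I do not know its true order. For deterministic learners in dimension two or more, Section 2.4 shows that $SIC$ alone does not suffice, and it would be interesting to find a quantity that does. Also, although the value $SIC$ is computable in polynomial time in every dimension, the rule of Lemma 2.3 sums over all shattered sets. One would like an efficient learner with the same guarantee.

Finally, the framework of [1] allows the teacher to choose among several correct answers. Neither the linear program nor the potential used here covers such queries. Is there a notion of dimension for them that controls the gap in the same way?
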